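# Online Learning with Finite Memory: K+2 States Are Necessary and Sufficient for Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a learner that chooses among $K$ arms with unknown reward distributions. It can read a clock, but must summarize all its observations in one of $S$ memory states. Cover showed in 1968 that finite memory suffices to attain the best long-run average reward with two arms. This leaves open whether finite memory permits the optimal order of regret, and how many states are needed. We settle both questions. With $K+2$ states, we obtain $O(\ln T)$ regret under bandit feedback, and constant regret with finite expected convergence time under full feedback. With $K+1$ states, the optimal regret for a small gap $\Delta$ is $T^{1-\Theta(\Delta)}$ under both kinds of feedback. With fewer states it is linear. We also show that every $S$-state test between two distributions with finite divergences errs with probability $\exp(-O(\sqrt{Sn}))$ or more after $n$ samples. Hence no finite-memory learner has an exponentially decaying convergence time on all instances. A learner with $K+3$ states attains the optimal tail $\exp(-t^{1/2-o(1)})$.

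## I. Introduction

Standard bandit algorithms store sample means and counts. These statistics must become more precise as time passes, so the memory they occupy grows without bound. Robbins [1] asked in 1956 how well a bandit can be played when the memory is finite.

The answer depends on whether the learner has a clock. A time-invariant finite automaton loses a constant amount per slot [2], whereas a time-varying one can drive its average loss to zero [3]. The time-varying model charges only for information about the data. It is also the standard model for space lower bounds, where it is called a read-once branching program.

Vanishing average loss is a weak guarantee. With unrestricted memory, the optimal regret is logarithmic under bandit feedback [4] and constant under full feedback. In this paper we find the exact number of states at which these rates become possible.

### A. Contributions

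Let $\Delta$ be the smallest positive gap between the best mean and another mean. Our main result is the following classification.

| States | Regret, bandit feedback | Regret, full feedback |
|---|---|---|
| $S\le K$ | $\Theta(T)$ | $\Theta(T)$ |
| $S=K+1$ | $T^{1-\Theta(\Delta)}$ | $T^{1-\Theta(\Delta)}$ |
| $S\ge K+2$ | $\Theta(\ln T)$ | $O(1)$ |

Each upper bound holds on every instance, for one learner that knows neither the horizon nor the means. The lower bounds in the first two rows hold for the worst of $K$ explicit Bernoulli instances. The first row is essentially due to Koplowitz [5], and the logarithmic lower bound is due to Lai and Robbins [4]. To our knowledge the other entries are new, and logarithmic regret was not previously known for any finite number of states.

With $K+2$ states our constants are exponential in $\Delta^{-1}\ln(2/\Delta)$. Superpolynomial dependence on $1/\Delta$ is unavoidable for any fixed $S$. We show that $O(\ln(1/\Delta))$ further states make the dependence polynomial.

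Our lower bounds come from two results on hypothesis testing. The first bounds the error of $(K+1)$-state tests and gives the exact polynomial error exponent of three-state binary tests. The second shows that, for every fixed $S$, the logarithm of the inverse error grows at most as $\sqrt n$. We match the exponent $1/2$ with $K+3$ states.

### B. Organization

Section II reviews earlier work and Section III defines the model. Section IV presents the algorithms and their regret bounds, and Section V proves the lower bounds. Section VI studies the tail of the convergence time. Section VII concludes, and the appendix contains three technical lemmas.

## II. Related Work

In [1], the memory consists of the last few outcomes. In [3], a clock is added and the optimal limiting reward is attained. In [2], the best time-invariant automata are characterized. More recently, Liau et al. [6] obtained logarithmic regret with a constant number of machine words. Their words have $\Theta(\ln T)$ bits, so the number of states is polynomial in $T$. Their dependence on the gaps is much better than ours. The memory bounds for the experts problem in [7], [8] concern worst-case regret as the number of experts grows, and are tight up to logarithmic factors.

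For hypothesis testing, Cover [9] drove the error to zero with four states by watching for long runs. Koplowitz [5] showed that $K+1$ states are necessary and sufficient for vanishing error among $K$ Bernoulli hypotheses. See [10] for a survey. We use Cover's runs and Koplowitz's sharing of working states between hypotheses. Our $(K+1)$-state algorithm adapts their schemes, in which a long run triggers a change of decision. In our $(K+2)$-state algorithm a long run instead *confirms* the current decision, as in a test of power one [11]. A correct decision can then be confirmed with a bounded expected number of samples.

Tay, Tsitsiklis and Win [12] studied tandem networks with one-bit messages, which is our testing model with $S=2$. They proved that the error is subexponential. Under finite divergences they showed that it is $\Omega(e^{-cn^d})$ for each $d>1/2$. Theorem 8 gives $d=1/2$ for every $S$. It is analogous to the length–width inequality of Moore and Shannon for relay networks [13]. Brody and Verbin [14] and Steinberger [15] determined the smallest bias that constant-width programs can detect with constant advantage. We use the AND–OR constructions of [14] and Valiant's amplifier [16].

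With unrestricted memory, Sakulkar and Krishnamachari [17] proved constant regret and an exponential tail for the convergence time when each observation reveals all rewards. They kept the regret constant when decisions are revised only in geometrically growing epochs. We use their convergence-time criterion, and their method of summing epoch lengths against failure probabilities.

## III. System Model

### A. Problem Formulation

There are $K\ge2$ arms. The reward vectors $X_t\in[0,1]^K$ are i.i.d. over time, with means $\mu_1,\dots,\mu_K$. Let $\Delta_j=\max_i\mu_i-\mu_j$, and call arm $j$ optimal if $\Delta_j=0$. Several arms may be optimal. We assume that some arm is suboptimal and let $\Delta$ be the smallest positive $\Delta_j$.

An **$S$-state learner** has a memory $M_t\in\{1,\dots,S\}$, whose initial value $M_0$ is fixed. In slot $t$ it proceeds as follows.

1. It draws an arm $A_t$ from a distribution determined by $(t,M_{t-1})$.
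2. It observes $X_t(A_t)$ under *bandit feedback*, or $X_t$ under *full feedback*.
3. It draws $M_t$ from a distribution determined by $t$, $M_{t-1}$, $A_t$ and the observation.

All draws use fresh randomness. The regret and the convergence time are

$$\mathfrak R(T)=\mathbb E\sum_{t=1}^T\Delta_{A_t},\qquad Z=\sup\{t:\Delta_{A_t}>0\},$$

with $\sup\emptyset=0$.

### B. Probes, Duels and Rounds

All our learners maintain an *incumbent* arm, which they play unless stated otherwise.

A **probe** of the ordered pair $(i,j)$ takes one slot. It picks $i$ or $j$ uniformly at random and observes that arm's reward $x$. It succeeds with probability $x$ if $i$ was picked, and with probability $1-x$ otherwise. Its success probability is therefore $(1+\mu_i-\mu_j)/2$. Under bandit feedback the picked arm is played. Under full feedback the incumbent is played.

A **run** of length $k$ for $(i,j)$ takes $k$ slots. It probes $(i,j)$ until the first failure and then waits. It succeeds if all $k$ probes succeed. A run needs two states, *alive* and *dead*.

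A **duel** between incumbent $i$ and challenger $j$ is a procedure of predetermined length that either keeps $i$ or replaces it by $j$.

A **challenge by $j$** consists of $K-1$ consecutive windows, one for each $i\ne j$. In the window of $i$, the learner performs the duel if its incumbent is $i$, and otherwise waits. A challenge contains at most one duel, since a replacement makes $j$ the incumbent. A **round** consists of challenges by $j=1,\dots,K$.

The clock identifies the window and the position within it. If a duel uses $w$ states, the learner thus needs $K-1+w$ states: one for each waiting incumbent and $w$ for the duel.

Call a round *bad* if the incumbent is suboptimal at some point in it.

**Lemma 1.** *Suppose that each duel of a round*

- *keeps a suboptimal incumbent against an optimal challenger with probability at most $\alpha$, and*
- *replaces an optimal incumbent by a suboptimal challenger with probability at most $\beta$.*

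*Let $b$ and $b'$ be the probabilities that the incumbent is suboptimal at the start and at the end of the round. Then $b'\le\alpha b+K\beta$, and the round is bad with probability at most $b+K\beta$.*

*Proof.* The probability that the round ever replaces an optimal incumbent by a suboptimal one is at most $K\beta$. Outside this event, a bad round must start with a suboptimal incumbent. Also outside this event, a round that ends with a suboptimal incumbent had one throughout. Such a round started with a suboptimal incumbent and kept one in the challenge by a fixed optimal arm, which has probability at most $\alpha b$. ∎

## IV. Online Learning Algorithms

### A. DEFEND: K+2 States

In DEFEND, the incumbent keeps its place only by producing a successful run. The runs become longer during a duel. Their number is chosen so that an inferior incumbent is unlikely ever to succeed.

> **Algorithm 1: DEFEND**
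>
> For $m=9,10,\dots$, play one round, called round $m$, with the following duel between incumbent $i$ and challenger $j$.
>
> 1. For each level $k=9,\dots,m$ in order, schedule $n_k=\lfloor2^k/k^2\rfloor$ runs of length $k$ for $(i,j)$.
> 2. As soon as a run succeeds, stop probing, wait until the window ends, and keep $i$.
> 3. If no run succeeds, replace $i$ by $j$.

The duel uses the states *alive*, *dead* and *kept*, so DEFEND has $K+2$ states. For $k\ge9$ we have $2^k/(2k^2)\le n_k\le2^k/k^2$. The length $\sum_{k=9}^mkn_k$ of a duel in round $m$ therefore lies between $2^m/(2m)\ge2^{m/2}$ and $2^m$.

For $\delta\in(0,1]$, define

$$\beta_k(\delta)=\exp\left(-\frac{(1+\delta)^k}{2k^2}\right),\qquad C(\delta)=2^9+\sum_{k\ge9}2^{k+1}\beta_k(\delta).$$

Both are nonincreasing in $\delta$. By Lemma 4 in the appendix, $C(\delta)\le\exp(O(\delta^{-1}\ln(2/\delta)))$.

**Lemma 2.** *Consider a duel in round $m$, and let $\delta=\mu_i-\mu_j$. If $\delta\le0$, then $i$ is kept with probability at most $1/8$. If $\delta>0$, then $i$ is replaced with probability at most $\beta_m(\delta)$, and the expected number of probes is at most $C(\delta)$.*

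*Proof.* A run at level $k$ succeeds with probability $2^{-k}(1+\delta)^k$. For $\delta\le0$, a union bound over all runs gives $\sum_{k\ge9}k^{-2}\le1/8$.

For $\delta>0$, all runs at level $k$ fail with probability at most

$$\exp\left(-n_k2^{-k}(1+\delta)^k\right)\le\beta_k(\delta).$$

Taking $k=m$ bounds the replacement probability. Level $9$ uses at most $2^9$ probes. Level $k+1$ uses at most $2^{k+1}$ probes, and uses none unless level $k$ has failed. Summing gives $C(\delta)$. ∎

The bound on the number of probes does not depend on $m$. Later duels are thus more reliable at a bounded expected sampling cost. We first bound the time spent with a wrong incumbent, and then the regret.

**Theorem 1.** *Under either kind of feedback, DEFEND satisfies*

$$\sum_{m\ge9}2^m\Pr\{\text{round }m\text{ is bad}\}\le2KC(\Delta).\tag{1}$$

*The expected number of slots with a suboptimal incumbent is at most $2K^3C(\Delta)$.*

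*Proof.* Let $b_m$ be the probability that round $m$ starts with a suboptimal incumbent. Lemmas 1 and 2 give $b_{m+1}\le b_m/8+K\beta_m(\Delta)$. Every partial sum $\Sigma=\sum_{m=9}^N2^mb_m$ therefore satisfies

$$\Sigma\le2^9+\frac\Sigma4+K\sum_{m\ge9}2^{m+1}\beta_m(\Delta).$$

Hence $\Sigma\le\frac43KC(\Delta)$. Round $m$ is bad with probability at most $b_m+K\beta_m(\Delta)$, and $\sum_m2^mK\beta_m(\Delta)\le\frac12KC(\Delta)$. This proves (1). The second claim follows because round $m$ has at most $K^22^m$ slots. ∎

**Theorem 2.** *Under bandit feedback, DEFEND satisfies, for every $T\ge1$,*

$$\mathfrak R(T)\le(1+2\log_2T)\sum_{j:\Delta_j>0}\Delta_jC(\Delta_j)+2K^3C(\Delta).$$

*Proof.* Theorem 1 covers the slots with a suboptimal incumbent. With an optimal incumbent, a suboptimal arm $j$ is played only in probes during the challenge by $j$. By Lemma 2, these cost at most $\Delta_jC(\Delta_j)$ per round in expectation. Round $m+1$ begins within $T$ slots only if $2^{m/2}\le T$, so at most $1+2\log_2T$ rounds begin. ∎

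**Theorem 3.** *Under full feedback, DEFEND satisfies $\mathfrak R(T)\le2K^3C(\Delta)$ for every $T$, and $\mathbb E[Z]\le4K^3C(\Delta)$.*

*Proof.* The incumbent is always played, so the regret bound follows from Theorem 1. Round $m$ ends by slot $K^22^{m+1}$. Thus

$$Z\le\sum_mK^22^{m+1}\,\mathbb I\{\text{round }m\text{ is bad}\},$$

and (1) applies. ∎

### B. DEPOSE: K+1 States

With one state fewer, there is no room to record that the incumbent has been confirmed. DEPOSE instead changes the incumbent when the challenger produces a run.

> **Algorithm 2: DEPOSE**
>
> In stage $k=1,2,\dots$, play $4^k$ rounds with the following duel of $2^k$ slots.
>
> 1. Perform one run of length $k$ for $(j,i)$, and then wait.
> 2. Replace $i$ by $j$ if and only if the run succeeded.

The duel uses two states, so DEPOSE has $K+1$ states.

**Theorem 4.** *Under either kind of feedback, DEPOSE satisfies $\mathfrak R(T)=O(K^3T^{1-\Delta/3}\ln T)$ for $T\ge2$.*

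*Proof.* In stage $k$, Lemma 1 applies with $\alpha=1-2^{-k}$ and $\beta=2^{-k}(1-\Delta)^k$. By iteration, a round preceded by $r$ rounds of the same stage is bad with probability at most

$$(1-2^{-k})^r+2K(1-\Delta)^k.$$

The stage therefore has at most $2^k+2K4^k(1-\Delta)^k$ bad rounds in expectation. Each round has at most $K^22^k$ slots and $Kk$ probes. Using $1-\Delta\le2^{-\Delta}$ and $\Delta\le1$, the regret of the stage is at most

$$K^24^k+2K^38^k(1-\Delta)^k+Kk4^k\le4K^3k\,8^{k(1-\Delta/3)}.$$

Stage $k$ begins within $T$ slots only if $8^{k-1}\le T$. Summing over these stages proves the claim. ∎

### C. Regret vs Memory Tradeoff

Additional states reduce the constants of DEFEND quickly.

**Theorem 5.** *For an integer $d\ge0$, let*

$$C_d(\delta)=4^d\,C\left(\min\{1/8,\ 1.4^d\delta/2\}\right).$$

*There is a learner with $K+2+2d$ states for which the bounds of Theorems 2 and 3 hold with $C_d$ in place of $C$.*

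*Proof.* We use Valiant's amplifier [16]. An OR of two ANDs of two independent bits maps the success probability $p$ to $g(p)=2p^2-p^4$. The map $g$ is increasing on $[0,1]$ and fixes $\varphi=(\sqrt5-1)/2$. It satisfies $g'\ge1.4$ on $[\varphi,0.7]$.

Replace each probe of DEFEND by the following composite probe.

1. Make $4^d$ probes, and turn each failure into a success with probability $2\varphi-1$. Each resulting bit has mean $p_0=\varphi+(1-\varphi)\delta$, where $\delta=\mu_i-\mu_j$.
2. Evaluate the $d$-fold composition of the amplifier on these bits. The output has mean $p_d=g^{\circ d}(p_0)$.
3. Retain a success with probability $1/(2\varphi)$.

The composite probe succeeds with probability $(1+\delta')/2$, where $\delta'=(p_d-\varphi)/\varphi$. If $\delta\le0$, then $\delta'\le0$. If $\delta>0$, induction gives $p_d-\varphi\ge\min\{0.08,\,1.4^d(1-\varphi)\delta\}$, so $\delta'\ge\min\{1/8,\,1.4^d\delta/2\}$.

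The formula is a binary tree of depth $2d$, which we evaluate from left to right. It suffices to store the highest ancestor of the current leaf whose value is already forced by its left child, or that there is none. The gate type determines the forced value. This takes $2d+1$ states, which replace the state *alive*.

The proofs of Lemma 2 and Theorems 1–3 now apply with $\delta'$ in place of $\delta$, and with all slot counts multiplied by $4^d$. ∎

For $d=\lceil\log_{1.4}(1/\Delta_0)\rceil$, the bandit regret is $O(\Delta_0^{-4.2}(K\ln T+K^3))$ whenever $\Delta\ge\Delta_0$. It remains logarithmic on all other instances.

**Remark 1.** No fixed $S$ permits regret $\mathrm{poly}(1/\Delta)\ln T$. Brody and Verbin [14] show that a width-$S$, length-$n$ program cannot distinguish coins of means $1/2\pm\Delta$ with success probability $2/3$ unless $\Delta\ge(\ln n)^{-O(S)}$. Consider a learner with the stated regret on the two instances with means $(1/2\pm\Delta,\,1/2)$. At some time $n=\mathrm{poly}(1/\Delta)$, its two error probabilities would sum to at most $1/3$. Fixing its randomness and the second arm's rewards would give such a program, a contradiction for small $\Delta$.

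## V. Lower Bounds

### A. Testing with One Spare State

Let $X_1,X_2,\dots$ be i.i.d. from one of the distributions $P_1,\dots,P_K$. An **$S$-state machine** draws $M_t$ from a distribution determined by $(t,M_{t-1},X_t)$. Every learner defines such a machine, by averaging over $A_t$.

Write $P_if=\int f\,dP_i$. Under hypothesis $i$, the memory is a time-inhomogeneous Markov chain. Each of its transition probabilities has the form $P_if$, where $f$ takes values in $[0,1]$ and does not depend on $i$.

Let $p_i^t(s)=\Pr_i\{M_t=s\}$, and define

$$D(p)=\min_l\sum_{i\ne l}p_i,\qquad B_t=\sum_sD\big(p_1^t(s),\dots,p_K^t(s)\big).$$

Then $B_t$ is the smallest sum of the $K$ error probabilities of any decision rule based on $M_t$, randomized or not. In particular, $B_0=K-1\ge1$.

We assume that there are constants $\Lambda,\rho\ge1$ such that, for all $i,j$ and all measurable $f$ with values in $[0,1]$,

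$$P_if\ge\Lambda^{-1}P_jf,\tag{2}$$

$$P_if\ge(P_jf)^\rho.\tag{3}$$

Lemma 5 in the appendix shows that (2) implies (3) with $\rho=\Lambda^2$, and that $B_{t+1}\ge B_t/\Lambda$.

An accurate machine needs $K$ states to hold its decisions. With only one further state, a path from one decision to another is determined by its endpoints and its start and end times. The probability of such a path is a product, and (3) is preserved under products. The next lemma makes this precise.

Fix $t<n$. Suppose that at each time $t+1,\dots,n-1$, every state except one *spare* state carries a label in $\{1,\dots,K\}$. Suppose also that all states are labelled at time $n$. Start the chain from state $s$ at time $t$. Let $q_i(t,s,l)$ be the probability, under hypothesis $i$, that the first labelled state visited after time $t$ has label $l$.

**Lemma 3.** *Fix $t$, $s$, a hypothesis $j$ and $\eta\in(0,1]$. There are numbers $0\le\tilde q(l)\le q_j(t,s,l)$ with $\sum_l\tilde q(l)\ge1-\eta$ such that*

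$$q_i(t,s,l)\ge\Lambda^{-1}\eta^{\rho-1}\tilde q(l)\qquad\text{for all }i,l.$$

*In particular, $q_j(t,s,l)\le\tilde q(l)+\eta$.*

*Proof.* For $t\le u<n$, let $\sigma_i(u)$ be the probability of occupying the spare state at all times $t+1,\dots,u$, with $\sigma_i(t)=1$. Let $e_i(u,l)$ be the probability of moving to label $l$ in the next step. This step starts from $s$ if $u=t$, and from the spare state otherwise. Then

$$q_i(t,s,l)=\sum_{u=t}^{n-1}\sigma_i(u)\,e_i(u,l).$$

Since $\sigma_i(u)$ is a product of transition probabilities, (3) gives $\sigma_i(u)\ge\sigma_j(u)^\rho$. By (2), $e_i(u,l)\ge e_j(u,l)/\Lambda$. The claimed inequality therefore holds with

$$\tilde q(l)=\sum_{u:\,\sigma_j(u)\ge\eta}\sigma_j(u)\,e_j(u,l).$$

The sequence $\sigma_j(u)$ is nonincreasing. If $u^*$ is the first omitted index, the omitted terms, summed over all labels, equal $\sigma_j(u^*)<\eta$. Since $\sum_lq_j(t,s,l)=1$, the remaining claims follow. ∎

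**Theorem 6.** *Assume (2) and (3), and let $\kappa=2^{-\rho-1}\Lambda^{-2}$. For every machine and every $n\ge1$,*

$$B_n\ge\frac{\kappa^\rho}{3\Lambda}\,n^{1-\rho}\quad\text{if }S=K+1,\qquad\qquad B_n\ge\frac1{3\Lambda^2}\quad\text{if }S\le K.$$

*Proof.* Let $S=K+1$, and set

$$\eta=\frac\kappa n,\qquad\varepsilon=\frac{\eta^{\rho-1}}{3\Lambda}\le\frac13.$$

We must prove $B_n\ge\kappa\varepsilon$, so we may assume $B_n\le\varepsilon$. Let $t_0$ be the smallest time such that $B_t\le\varepsilon$ for all $t\in[t_0,n]$. Then $t_0\ge1$ and $B_{t_0-1}>\varepsilon$, so

$$B_{t_0}\ge\varepsilon/\Lambda.\tag{4}$$

This finishes the proof if $t_0=n$. Assume $t_0<n$.

*Labelling the states.* For $t\in[t_0,n]$, let $d_t$ be a deterministic rule attaining $B_t$. Each set $d_t^{-1}(i)$ has probability at least $2/3$ under hypothesis $i$. These $K$ sets are thus nonempty, and each has at most two elements. Choose $h_t(i)\in d_t^{-1}(i)$ with the larger probability under $i$. Then

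$$p_i^t(h_t(i))\ge\frac13,\qquad\sum_i\sum_{j\ne i}p_j^t(h_t(i))\le\varepsilon.\tag{5}$$

For $t<n$, give $h_t(i)$ the label $i$ and call the remaining state spare. At time $n$, give every state $s$ the label $d_n(s)$.

*Counting changes of label.* List the labels that a trajectory visits during $[t_0,n]$. Let $F$ be the first. The last is $d_n(M_n)$, so

$$\mathbb I\{d_n(M_n)\ne i\}=\mathbb I\{F\ne i\}+\#\{\text{changes out of }i\}-\#\{\text{changes into }i\}.$$

Take expectations under hypothesis $i$ and sum over $i$. The Markov property gives

$$B_n=\sum_i\Pr\nolimits_i\{F\ne i\}+\sum_{t=t_0}^{n-1}\sum_i\sum_{j\ne i}W_t(i,j),\tag{6}$$

where, writing $h=h_t(i)$,

$$W_t(i,j)=p_i^t(h)\,q_i(t,h,j)-p_j^t(h)\,q_j(t,h,j).$$

The two terms are the error created and the error removed by a change from $i$ to $j$.

*The changes remove little error.* Apply Lemma 3 at $(t,h)$ with hypothesis $j$ and parameter $\eta$. By (5), the first term of $W_t(i,j)$ is at least $\varepsilon\tilde q(j)$. The second is at most $\varepsilon\tilde q(j)+\eta p_j^t(h)$. Thus $W_t(i,j)\ge-\eta p_j^t(h)$. Using (5) again,

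$$\sum_{t=t_0}^{n-1}\sum_i\sum_{j\ne i}W_t(i,j)\ge-n\eta\varepsilon=-\kappa\varepsilon.\tag{7}$$

*The first label has substantial error.* Split $\sum_i\Pr_i\{F\ne i\}$ according to the state at time $t_0$. A labelled state $s$ contributes at least $D(p^{t_0}(s))$. For the spare state $w$, apply Lemma 3 with hypothesis $1$ and parameter $1/2$. The contribution of $w$ is

$$\sum_l\sum_{i\ne l}p_i^{t_0}(w)\,q_i(t_0,w,l)\ge\frac{2^{1-\rho}}\Lambda\sum_l\tilde q(l)\,D(p^{t_0}(w))\ge\frac{2^{-\rho}}\Lambda D(p^{t_0}(w)).$$

Summing over states and using (4),

$$\sum_i\Pr\nolimits_i\{F\ne i\}\ge\frac{2^{-\rho}}\Lambda B_{t_0}\ge2\kappa\varepsilon.\tag{8}$$

Equations (6)–(8) give $B_n\ge\kappa\varepsilon$.

*The case $S\le K$.* Add unused states so that $S=K$, and repeat the argument with $\varepsilon=1/(3\Lambda)$. There is no spare state, so each $q_i$ is a one-step probability. By (2) and (5), every $W_t(i,j)$ is nonnegative. Then (6) and (4) give $B_n\ge B_{t_0}\ge1/(3\Lambda^2)$. ∎

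For two hypotheses, the exponent in Theorem 6 is exact.

**Corollary 1.** *Let $P_1\ne P_2$ satisfy (2), and let $\rho^*$ be the least $\rho$ for which (3) holds. The infimum of $B_n$ over three-state machines is $n^{1-\rho^*+o(1)}$.*

*Proof.* Theorem 6 gives the lower bound. For the upper bound, choose $f,i,j$ with $y=P_jf\in(0,1)$ and $P_if=y^{\rho'}$, where $\rho'$ is arbitrarily close to $\rho^*$. Let a sample $x$ count as a success with probability $f(x)$. Let $k=O(\ln n)$ be the largest integer with $y^k\ge(\ln n)^3/n$.

Perform $\lfloor n/k\rfloor$ runs of length $k$, and decide $j$ if and only if some run succeeds. This uses three states. The error under $j$ is at most $\exp(-\lfloor n/k\rfloor y^k)=\exp(-\Omega(\ln^2n))$. The error under $i$ is at most $ny^{k\rho'}=n^{1-\rho'+o(1)}$. ∎

### B. Regret Lower Bound

Let $P_i$ be the instance with independent Bernoulli rewards in which arm $i$ has mean $(1+\Delta)/2$ and all other arms have mean $(1-\Delta)/2$. Write $\mathfrak R_i$ for the regret on $P_i$.

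**Theorem 7.** *There is an absolute constant $c>0$ with the following property. For $0<\Delta\le1/20$ and $T\ge1$, every $S$-state learner satisfies, even under full feedback,*

$$\max_i\mathfrak R_i(T)\ge\frac{c\Delta}K\,T^{1-10\Delta}\quad\text{if }S=K+1,\qquad\qquad\max_i\mathfrak R_i(T)\ge\frac{c\Delta}K\,T\quad\text{if }S\le K.$$

*Proof.* Any two of the instances differ in two coordinates, so (2) holds with $\Lambda=((1+\Delta)/(1-\Delta))^2$. Take $\rho=\Lambda^2$. This is a convex function of $\Delta$ that equals $1$ at $0$ and is less than $3/2$ at $1/20$. Hence $\rho\le1+10\Delta$, and the constants in Theorem 6 are bounded below by an absolute constant.

The action $A_{t+1}$ is a randomized decision based on $M_t$. Therefore

$$\sum_i\mathfrak R_i(T)=\Delta\sum_{t=1}^T\sum_i\Pr\nolimits_i\{A_t\ne i\}\ge\Delta\sum_{t=0}^{T-1}B_t.$$

For $t<T$, Theorem 6 and $B_0\ge1$ give $B_t\ge cT^{-10\Delta}$ if $S=K+1$, and $B_t\ge c$ if $S\le K$. ∎

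One of the $K$ instances attains the maximum for infinitely many $T$. So for every learner with at most $K+1$ states and every $a<1$, there is an instance on which the regret is not $O(T^a)$. Together with Theorems 2 and 3, this shows that **$K+2$ is the exact number of states needed for logarithmic bandit regret, for constant full-feedback regret, and for finite expected convergence time under full feedback.**

## VI. Tail of the Convergence Time

With unrestricted memory and full feedback, the convergence time has an exponential tail [17]. We now show that finite memory loses this property, and by how much.

### A. Lower Bound for Every Finite Memory

Consider two mutually absolutely continuous hypotheses $P$ and $Q$. Let $V<1$ be their total variation distance, and let $J=\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)$.

**Theorem 8.** *If $J<\infty$, every $S$-state machine satisfies*

$$B_n\ge\exp\left(-\sqrt{\frac{SnJ}{1-V}}\right).$$

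*If $J=\infty$, we still have $\ln(1/B_n)=o(n)$, uniformly over $S$-state machines.*

*Proof.* We follow the Bayes error for all priors at once. Let $p^t$ and $q^t$ be the laws of $M_t$ under $P$ and $Q$. They have the same support. For $\lambda\in\mathbb R$, define

$$E_t(\lambda)=\sum_s\min\{e^{\lambda/2}p^t(s),\,e^{-\lambda/2}q^t(s)\},$$

and define $\psi$ by

$$\int\min\{e^{\lambda/2}dP,\,e^{-\lambda/2}dQ\}=e^{-|\lambda|/2-\psi(\lambda)}.\tag{9}$$

By Lemma 6 in the appendix, $\psi$ is nonnegative and bounded, tends to zero at $\pm\infty$, and has integral at most $J/(1-V)$.

For a state in the support, let $\ell_{t,s}=\ln(p^t(s)/q^t(s))$. Its term in $E_t(\lambda)$ equals $\sqrt{p^t(s)q^t(s)}\,e^{-|\lambda+\ell_{t,s}|/2}$. If the machine could retain the pair $(M_t,X_{t+1})$, then by (9) this term would be multiplied by $e^{-\psi(\lambda+\ell_{t,s})}$. Mapping the pair to $M_{t+1}$ cannot decrease the total, because the minimum is homogeneous and superadditive. Hence

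$$E_{t+1}(\lambda)\ge E_t(\lambda)\exp\Big(-\sum_s\psi(\lambda+\ell_{t,s})\Big).$$

Let $k=\ln(1/B_n)$. We have $E_0(\lambda)=e^{-|\lambda|/2}$ and $E_n(\lambda)\le e^{|\lambda|/2}B_n$. Iterating the last display gives

$$k-|\lambda|\le\sum_{t=0}^{n-1}\sum_s\psi(\lambda+\ell_{t,s}).$$

Integrating over $\lambda\in[-k,k]$ yields

$$k^2\le Sn\,\omega(k),\qquad\text{where }\omega(k)=\sup_a\int_{a-k}^{a+k}\psi.$$

The first claim follows from $\omega(k)\le J/(1-V)$. For the second, $\omega(k)=o(k)$ because $\psi$ is bounded and vanishes at infinity. If $k\ge\epsilon n$ for arbitrarily large $n$, then $\epsilon\le S\omega(k)/k\to0$, a contradiction. ∎

Apply Theorem 8 to the instances $P_1,P_2$ of Section V-B. A wrong action in slot $n+1$ implies $Z>n$. Every $S$-state learner therefore satisfies

$$\Pr\nolimits_1\{Z>n\}+\Pr\nolimits_2\{Z>n\}\ge\exp(-O(\sqrt{Sn})).$$

### B. Matching Exponent with K+3 States

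> **Algorithm 3: NESTED-DEFEND** (full feedback)
>
> In stage $m=1,2,\dots$, set $v=2^m$ and $k=\lceil\sqrt m\rceil$. Play $v$ rounds with the following duel.
>
> 1. Perform $v$ trials, each consisting of $2^k$ runs of length $k$ for $(j,i)$.
> 2. A trial passes if none of its runs succeeds.
> 3. Keep $i$ if some trial passes. Otherwise replace it by $j$.

The duel uses the states *alive*, *dead*, *current trial failed* and *kept*, so the learner has $K+3$ states.

**Theorem 9.** *On every instance, NESTED-DEFEND satisfies $\Pr\{Z\ge t\}\le\exp(-t^{1/2-o(1)})$.*

*Proof.* Suppose $i$ is optimal and $j$ is not. A trial then fails with probability at most $(1-\Delta)^k$, which is at most $1/2$ for large $m$.

Suppose instead that $j$ is optimal and $i$ is not. A trial then passes with probability at most $\exp(-(1+\Delta)^k)$. This is at most $1/(2v)$ for large $m$, since $(1+\Delta)^{\sqrt m}/m\to\infty$.

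For large $m$, Lemma 1 thus applies with $\alpha=1/2$ and $\beta=2^{-v}$. Stage $m$ ends with a suboptimal incumbent with probability at most $(1+2K)2^{-2^m}$.

A wrong action in stage $m+1$ requires either this event or the replacement of an optimal incumbent by a suboptimal one during that stage. Its probability is at most

$$(1+2K)2^{-2^m}+2^{m+1}K2^{-2^{m+1}}\le4K2^{-2^m}.$$

Stage $m$ lasts $K(K-1)4^mk2^k=4^{m(1+o(1))}$ slots. The stage containing slot $t$ therefore has $2^m=t^{1/2-o(1)}$. Summing the last display over that stage and all later ones proves the claim. ∎

## VII. Conclusion

We have determined how the order of regret depends on the number of memory states of a learner with a clock. The regret is linear with $K$ states and polynomial with $K+1$. With $K+2$ states it has the same order in $T$ as with unrestricted memory. Finite memory does limit the tail of the convergence time, whose best stretched-exponential exponent is $1/2$ and is attained with $K+3$ states.

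We have not determined the optimal dependence of the regret on $\Delta$ for a given $S\ge K+2$, or the best tail with exactly $K+2$ states.

## References

[1] H. Robbins, "A sequential decision problem with a finite memory," *Proc. Natl. Acad. Sci.*, 1956.

[2] T. M. Cover and M. E. Hellman, "The two-armed-bandit problem with time-invariant finite memory," *IEEE Trans. Inf. Theory*, 1970.

[3] T. M. Cover, "A note on the two-armed bandit problem with finite memory," *Information and Control*, 1968.

[4] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, 1985.

[5] J. Koplowitz, "Necessary and sufficient memory size for m-hypothesis testing," *IEEE Trans. Inf. Theory*, 1975.

[6] D. Liau, E. Price, Z. Song and G. Yang, "Stochastic multi-armed bandits in constant space," *AISTATS*, 2018.

[7] V. Srinivas, D. P. Woodruff, Z. Xu and S. Zhou, "Memory bounds for the experts problem," *STOC*, 2022.

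[8] B. Peng and A. Rubinstein, "Near optimal memory-regret tradeoff for online learning," *FOCS*, 2023.

[9] T. M. Cover, "Hypothesis testing with finite statistics," *Ann. Math. Statist.*, 1969.

[10] T. Berg, O. Ordentlich and O. Shayevitz, "Statistical inference with limited memory: A survey," *IEEE J. Sel. Areas Inf. Theory*, 2024.

[11] H. Robbins, "Statistical methods related to the law of the iterated logarithm," *Ann. Math. Statist.*, 1970.

[12] W. P. Tay, J. N. Tsitsiklis and M. Z. Win, "On the subexponential decay of detection error probabilities in long tandems," *IEEE Trans. Inf. Theory*, 2008.

[13] E. F. Moore and C. E. Shannon, "Reliable circuits using less reliable relays," *J. Franklin Inst.*, 1956.

[14] J. Brody and E. Verbin, "The coin problem and pseudorandomness for branching programs," *FOCS*, 2010.

[15] J. Steinberger, "The distinguishability of product distributions by read-once branching programs," *CCC*, 2013.

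[16] L. G. Valiant, "Short monotone formulae for the majority function," *J. Algorithms*, 1984.

[17] P. Sakulkar and B. Krishnamachari, "Online learning schemes for power allocation in energy harvesting communications," arXiv:1607.02552, 2016.

## Appendix: Technical Lemmas

**Lemma 4.** *For $\delta\in(0,1]$, we have $C(\delta)\le\exp(O(\delta^{-1}\ln(2/\delta)))$.*

*Proof.* Let $k_1=\lceil c_0\delta^{-1}\ln(2/\delta)\rceil$ for a large absolute constant $c_0$. For $k\ge k_1$ we have $(1+\delta)^k\ge2^{\delta k}\ge4k^3$, so $\beta_k(\delta)\le e^{-2k}$. These terms contribute $O(1)$ to $C(\delta)$. The earlier terms contribute $O(2^{k_1})$. ∎

**Lemma 5.** *Condition (2) implies (3) with $\rho=\Lambda^2$. It also implies $B_{t+1}\ge B_t/\Lambda$.*

*Proof.* Let $x=P_if$ and $y=P_jf$. We may assume $y>0$. Applying (2) to $f$ and to $1-f$ gives $x\ge y/\Lambda$ and $1-x\le\Lambda(1-y)$. By Bernoulli's inequality,

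$$\frac1x=1+\frac{1-x}x\le1+\Lambda^2\frac{1-y}y\le y^{-\Lambda^2}.$$

For the second claim, let $\Pi$ be the transition matrix from time $t$ to time $t+1$ under hypothesis $1$. By (2),

$$p_i^{t+1}(s')\ge\Lambda^{-1}\sum_sp_i^t(s)\,\Pi(s,s').$$

The function $D$ is monotone, homogeneous and superadditive. Therefore

$$D(p^{t+1}(s'))\ge\Lambda^{-1}\sum_s\Pi(s,s')\,D(p^t(s)).$$

Summing over $s'$ proves the claim. ∎

**Lemma 6.** *The function $\psi$ in (9) is nonnegative and bounded, and tends to zero at $\pm\infty$. It satisfies $\int\psi\le J/(1-V)$.*

*Proof.* Let $L=\ln(dQ/dP)$. For $\lambda\ge0$, equation (9) gives $e^{-\psi(\lambda)}=1-H(\lambda)$, where

$$H(\lambda)=\mathbb E_Q\big[(1-e^{\lambda-L})_+\big].$$

We have $0\le H(\lambda)\le H(0)=V$, and $H(\lambda)\to0$ by dominated convergence. Consequently $0\le\psi(\lambda)\le H(\lambda)/(1-V)$. Moreover,

$$\int_0^\infty H(\lambda)\,d\lambda=\mathbb E_Q\big[(L-1+e^{-L})\,\mathbb I\{L>0\}\big]\le\mathbb E_Q\big[L-1+e^{-L}\big]=\mathrm{KL}(Q\|P),$$

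because $L-1+e^{-L}\ge0$ and $\mathbb E_Q[e^{-L}]=1$. Exchanging $P$ and $Q$ handles $\lambda\le0$. ∎
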